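# Root Causal Inference in Nonlinear Networks from Variants Too Weak to Annotate

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Root causal genes are the points where genetic and non-genetic insults enter the transcriptome on their way to disease. Transcriptome-Wide Root Causal Inference finds them by first annotating each variant to its direct target. With $q$ weak variants, annotation needs at least order $q$ individuals. We prove that root causal inference needs far fewer. We consider a fixed number of genes with unknown nonlinear mechanisms, feedback loops, arbitrarily dependent non-genetic factors and unknown local linkage disequilibrium. All direct effects, and the root causal effects of every patient, can be estimated consistently from $n\gg q^{3/4}$ individuals. No method succeeds when $n\ll q^{3/4}$. Nonlinearity can even help: for acyclic additive networks without linear edges, the threshold falls to $q^{1/2}$, and a perfect annotation would not lower it. Both results rest on recovering conditional moments of polygenic scores that cannot themselves be estimated. For general smooth responses, we show that the moment of order $j$ has threshold $q^{j/(j+1)}$.

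## 1 Introduction

Strobl and Gamazon [1] asked whether natural genetic variation can replace perturbation experiments in the search for a patient's root causal genes. Their algorithm, Transcriptome-Wide Root Causal Inference (TWRCI), assumes that each variant has one unknown direct target. It annotates the variants, reconstructs an acyclic graph and estimates personalized effects. TWRCI avoids significance tests during annotation so that it can use weak variants. Its guarantee, however, concerns the population distribution. When variants are many and weak, a cohort may be too small to annotate any of them better than a coin flip. We ask whether such a cohort still determines the causal mechanism.

Earlier work covers parts of this question. Methods for instruments with unknown targets resolve individual instruments and use linear networks [2–4]. Methods based on fourth moments pool all variants, but they estimate linear effects between traits [5, 6]. Nonparametric identification results allow nonlinear systems and confounding, but they require the population distribution given continuous instruments [7–9]. Finally, explained variance [10] and the distribution of regression coefficients [11] can be estimated from fewer samples than covariates. The latter nonparametric task needs $q^{1-o(1)}$ samples [11], so one might expect the same cost for a nonparametric network.

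This paper makes four contributions:

1. We estimate a nonparametric network with feedback and hidden confounding, together with its personalized root causal effects, from $n\gg q^{3/4}$ individuals without annotating any variant.
2. We prove that this exponent is optimal, even with individual-level data.
3. We prove that the optimal exponent drops to $1/2$ for acyclic additive networks whose edges are nonlinear.
4. We determine the threshold for each conditional moment of the unobserved polygenic scores.

To our knowledge, these are the first guarantees for nonparametric causal networks in a regime where no individual instrument can be resolved.

## 2 Results

### 2.1 Overview of the method

#### 2.1.1 Setup

We observe $q$ variants $S$ and a vector $X$ of expression levels and the phenotype in $n$ individuals. Node $i$ receives a *root input* $U_i=g_i+E_i$. Here $g_i$ sums the effects of the variants that target node $i$, and $E_i$ collects the non-genetic factors. An unknown network turns the inputs into $X=F(U)$. We seek the inverse map $r=F^{-1}$, which reads a patient's root inputs from $X$.

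#### 2.1.2 Products of Noisy Polygenic Scores

Let $A=\mathbb E\,DF(U)$ denote the average Jacobian. Regressing $X$ on $S$ gives polygenic scores that estimate $G=Ag$. Their noise variance is of order $q/n$, so they are almost pure noise when $n\ll q$.

Scores trained on separate groups of individuals have independent errors, as in split-sample instrumental variable analysis [12]. We multiply such scores and average the product against functions of $X$ in a further group. Once $n\gg q^{2/3}$, this consistently estimates moments that determine

$$m(x)=\mathbb E(G\mid X=x),\qquad V(x)=\operatorname{Cov}(G\mid X=x).$$

#### 2.1.3 Linearization

A sum of many weak effects is nearly Gaussian. In the Gaussian limit, with $\Sigma_G=\operatorname{Cov}(G)$, we show that

$$Dm(x)=\big(I-V(x)\Sigma_G^{-1}\big)\,A\,Dr(x).\tag{1}$$

The matrix in parentheses is invertible on a dense set for every distribution of $E$. Two conditional moments therefore determine the entire nonlinear map $r$ up to an affine transformation.

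Equation (1) follows from Tweedie's formulas [13]. It is an averaged counterpart of the argument of Berry and Haile [8], who differentiate the density with respect to observed instruments.

#### 2.1.4 Pooled Competition

It remains to find $A$. Each variant has one target, so its vector of average effects is parallel to one column of $A$. A fourth-order sum over all variants reveals these directions. This step pools the competition between targets in [1], and it follows the fourth-moment idea of [5, 6]. We then label the columns by the loop-gain criterion of [14].

### 2.2 Nonlinearity, feedback and confounding do not raise the exponent

Linearization costs $q^{2/3}$ individuals and pooled competition costs $q^{3/4}$. The whole network is thus learnable from $n\gg q^{3/4}$ individuals (Theorem 1).

When $n\ll q^{3/4}$, no method can separate $X_1\to X_2\to Y$ from $X_1\leftarrow X_2\to Y$, even with linear equations and independent Gaussian errors. Gene 1 is root causal in the first network and has no effect on $Y$ in the second.

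### 2.3 Nonlinear edges lower the exponent

Nonlinearity is known to reveal causal direction when errors are independent [15]. We show that weak variants extend this benefit to arbitrarily dependent errors. In an acyclic additive network without linear edges, $m$ alone determines a causal order. Second moments of the variant effects then determine $A$.

The cost falls to $q^{1/2}$ (Theorem 2). This is also the threshold for a single linear coefficient with $q$ weak but valid instruments [16].

| Task with $q$ weak variants | Individuals | Result |
|---|---|---|
| Acyclic additive network without linear edges | order $q^{1/2}$ | Theorem 2 |
| General network with feedback | order $q^{3/4}$ | Theorem 1 |
| Conditional moment of order $j$ | order $q^{j/(j+1)}$ | Theorem 3 |
| Annotating one variant better than chance | at least order $q$ | Proposition 1 |

## 3 Discussion

Root causal effects combine all the factors that act directly on a gene, so they do not depend on which variants those factors include. Our results turn this observation into a polynomial saving in sample size. For $q^{3/4}\ll n\ll q$, a cohort determines each patient's root causal effects while leaving the target of each variant undetermined.

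The results have several limitations. The number of genes is fixed, the phenotype is continuous, and expression is measured without error, as in the deep sequencing limit of [1]. Genetic and non-genetic inputs add before entering a mechanism. The genes have comparable numbers of causal variants, and the lower bounds use the case where a constant fraction of all variants is causal.

We prove uniform consistency without a convergence rate, and we do not claim that the final fitting step is computationally efficient. We also leave open whether linearization alone requires $q^{2/3}$ individuals within our network class.

## 4 Methods

### 4.1 Causal Model

Fix $p\ge3$ nodes, with phenotype $Y=X_p$, and a known integer $\Lambda$. We observe $n$ independent copies of $(S,X)$, where

$$X_i=f_i(X_{-i},U_i),\qquad U=g+E,\qquad g=\Theta S.$$

Column $v$ of the $p\times q$ matrix $\Theta$ has at most one nonzero entry $\theta_v$, in an unknown row $t(v)$. Variants may target $Y$ directly. We consider sequences of models with a parameter $k\le q$ such that $k\to\infty$, under the following conditions.

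**(A1) Variants.** We have $\mathbb ES=0$, $|S_v|\le\Lambda$ and $\Omega=\operatorname{Cov}(S)\succeq I/\Lambda$. Two sets of variants are independent whenever their indices are more than $\Lambda$ apart.

**(A2) Weak effects.** At most $\Lambda k$ effects are nonzero, and $|\theta_v|\le\Lambda/\sqrt k$. Every node satisfies $d_i=\sum_{t(v)=i}\theta_v^2\ge1/\Lambda$.

**(A3) Non-genetic factors.** The vector $E$ is independent of $S$, and $\mathbb E\|E\|^4\le\Lambda$. Its coordinates may be arbitrarily dependent.

**(A4) Network.** Equation $i$ is equivalent to $U_i=r_i(X)$, with $\partial_ir_i\ge1/\Lambda$. The map $r$ is a $C^1$ diffeomorphism of $\mathbb R^p$ with inverse $F$. The quantities $\|F(0)\|$, $\|DF\|$, $\|Dr\|$ and the Lipschitz constant of $DF$ are at most $\Lambda$. The *direct effect* of node $j$ on node $i\ne j$ is

$$B_{ij}(x)=\partial f_i/\partial x_j=-\partial_jr_i(x)/\partial_ir_i(x).$$

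The product of the $|B_{ij}(0)|$ around any cycle is at most $1-1/\Lambda$.

**(A5) Relevance.** The matrix $A=\mathbb E\,DF(U)$ satisfies $\|A^{-1}\|\le\Lambda$.

For acyclic networks, the cycle condition is vacuous and (A5) holds after enlarging $\Lambda$. Theorem 2 uses one more condition.

**(A6) No linear edges.** The network is acyclic and additive, so $X_i=f_i(X_{-i})+U_i$. Each $B_{ij}$ either vanishes identically or varies by at least $1/\Lambda$ over the ball $\|x\|\le\Lambda$.

Some results hold for any *smooth response* $X=\Phi(g,E)$. By this we mean that $E$ is independent of $S$, that $\mathbb E\|X\|^4$ is bounded, and that $D_g\Phi$ is uniformly bounded and Lipschitz in $g$. We then set $A=\mathbb E\,D_g\Phi$. Every network above is a smooth response.

Constants $C$ never depend on $n$, $q$ or $k$. We write $a\gg b$ when $a/b\to\infty$.

### 4.2 Root Causal Effects

Let $U_i'$ be an independent copy of $U_i$. The root causal effect of gene $i$ in a patient with $X=x$ is

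$$\Gamma_i(x)=x_p-\mathbb E\,F_p\big(r_1(x),\dots,r_{i-1}(x),U_i',r_{i+1}(x),\dots,r_p(x)\big).$$

It compares the patient's phenotype with its expected value after the root input of gene $i$ is replaced by that of a random individual.

This refines the conditional root causal effect of [1]. Suppose that the network is acyclic, the errors are mutually independent, and the variants of gene $i$ are independent of the others. Let $D$ contain the parents of $X_i$ and the other variants. Then $U_i$ is independent of $(U_{-i},D)$, so

$$\mathbb E(\Gamma_i(X)\mid X_i,D)=\mathbb E(Y\mid X_i,D)-\mathbb E(Y\mid D).$$

Rescaling or translating the root inputs leaves $B$ and $\Gamma$ unchanged. We call an estimator *consistent* if, for every $R$,

$$\sup_{\|x\|\le R}\Big(\|\widehat B(x)-B(x)\|+\|\widehat\Gamma(x)-\Gamma(x)\|\Big)\to0\quad\text{in probability}.$$

Consistency along every sequence of models is the same as uniform consistency over the class.

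### 4.3 Algorithm

#### 4.3.1 Strategy Overview

Let $b=A\Theta$ have columns $b_v$, let $A$ have columns $a_i$, and put $G=Ag=bS$. Set $w_i=k\sum_{t(v)=i}\theta_v^4$. By (A2) and Cauchy–Schwarz, $\Lambda^{-3}\le w_i\le\Lambda^5$. We estimate

$$M_j(\varphi)=\mathbb E\big[G^{\otimes j}\varphi(X)\big],\qquad Q=A\operatorname{diag}(d)A^\top,\qquad T\propto\sum_vb_v^{\otimes4}\propto\sum_iw_ia_i^{\otimes4},\tag{2}$$

where $T$ has unit Frobenius norm. The test functions $\varphi$ are $\cos(t^\top x)$ and $\sin(t^\top x)$ with $t\in\mathbb Q^p$.

A *limit model* consists of a map $F$, a law for $E$, a matrix $\Sigma$, and vectors $d$ and $w$. It generates $X=F(g+E)$ with $g\sim N(0,\Sigma)$ independent of $E$. Let $\mathcal K$ contain the limit models that satisfy (A3)–(A5), with $d_i$, $w_i$ and the eigenvalues of $\Sigma$ in $[\Lambda^{-3},3\Lambda^6]$. These ranges cover all values allowed by (A1) and (A2).

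Equation (2) assigns each limit model a countable list of real numbers $(s_1,s_2,\dots)$, its *signature*. The *full* signature lists $M_0,M_1,M_2,T$. The *short* signature lists $M_0,M_1,Q$.

**Algorithm 1** (Annotation-Free Root Causal Inference)

1. Split the individuals into six groups of equal size, numbered 0 to 5.
2. Compute the second moment matrix of $S$ in group 0. Set the entries more than $\Lambda$ from the diagonal to zero to obtain $\widehat\Omega$. Use the identity if the result is singular.
3. For $h=1,\dots,4$, let $\widehat b^{(h)}$ be the average of $XS^\top\widehat\Omega^{-1}$ in group $h$.
4. Set $\widehat Q=\widehat b^{(1)}\widehat b^{(2)\top}$. Normalize $\sum_v\widehat b_v^{(1)}\otimes\cdots\otimes\widehat b_v^{(4)}$ to obtain $\widehat T$.
5. Let $\widehat M_j(\varphi)$ be the average of $\varphi(X)\,(\widehat b^{(1)}S)\otimes\cdots\otimes(\widehat b^{(j)}S)$ in group 5.
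6. Over a countable dense subset of $\mathcal K$, minimize $\sum_{l\le n}2^{-l}\min(1,|\widehat s_l-s_l|)$ to within $1/n$. Return $B$ and $\Gamma$ of the selected model.

The default version uses the full signature. The *short version* uses the short signature and restricts $\mathcal K$ by (A6). To estimate $M_j$ for $j>4$, we use $j+2$ groups.

#### 4.3.2 Moment Estimation

The first lemma uses the standard local dependence argument of Stein's method [17]. All proofs are in Section 5.

**Lemma 1.** *Assume (A1) and (A2), and let $E$ be independent of $S$. Let $h(g,E)$ be integrable, with a gradient in $g$ that is uniformly bounded and Lipschitz in $g$. Then*

$$\big\|\mathbb E[Sh]-\Omega\Theta^\top\mathbb E\nabla_gh\big\|\le Ck^{-1/2}.$$

*Moreover, if $\operatorname{Cov}(g)\to\Sigma$, then $g$ converges in law to $N(0,\Sigma)$.*

**Lemma 2.** *Under (A1)–(A5), the following limits hold in probability:*

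- *$\widehat Q-Q\to0$ if $n\gg q^{1/2}$;*
- *$\widehat T-T\to0$ if $n\gg q^{3/4}$;*
- *$\widehat M_j(\varphi)-M_j(\varphi)\to0$ for bounded $\varphi$ if $n\gg q^{j/(j+1)}$.*

*The last limit holds for every smooth response under (A1) and (A2).*

#### 4.3.3 Identification

**Lemma 3.** *Equation (1) holds in every limit model. The moments $M_0,M_1,M_2$ determine $z(x)=Ar(x)$ up to an additive constant.*

**Lemma 4.** *Two limit models with the same full signature have the same $B$ and $\Gamma$.*

**Lemma 5.** *Two limit models that satisfy (A6) and have the same short signature have the same $B$ and $\Gamma$.*

### 4.4 Sample Complexity

We first record the cost of annotation.

**Proposition 1.** *Assume (A1)–(A4) and $E\sim N(0,I)$. Suppose that the whole model is known except which of two nodes variant $v$ targets. Every rule then has average error probability at least $1/2-C\sqrt{n/k}$.*

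The next lemma shows that a small cohort reveals nothing beyond the low-order moments. It uses the *random sign design*. The variants are independent uniform signs. Each node has its own known block of $\ell=\lfloor q/p\rfloor$ variants, with effects $\theta_v=\varepsilon_v/\sqrt\ell$. The unknown signs $\varepsilon_v$ are independent and uniform, and all individuals share them.

**Lemma 6.** *Fix $j\ge1$. Let $y=g+N$ with independent $N\sim N(0,I)$. Under hypothesis $h\in\{0,1\}$, draw $X$ from a density $K_h(\cdot\mid y)$. Assume that:*

1. *some probability density $\kappa$ satisfies $|\log(K_h(x\mid y)/\kappa(x))|\le C(1+\|y\|)$ for both $h$;*
2. *when $g\sim N(0,I)$, both hypotheses give the same $\mathbb E[g^{\otimes l}\varphi(X)]$ for all $l<j$ and all bounded $\varphi$.*

*Under the random sign design, the total variation distance between the two laws of the data is at most $C(n^{j+1}/q^j+n/q)^{1/2}$.*

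We can now state the main results. In the lower bounds, $k=q$ and $\Lambda$ is a sufficiently large constant. We call two hypotheses *indistinguishable* if every test has error probability at least $1/2-o(1)$ under one of them, for some $\Theta$ satisfying (A2).

**Theorem 1.** *(General networks)*

*(a) If $n\gg q^{3/4}$, then Algorithm 1 is consistent along every sequence of models satisfying (A1)–(A5).*

*(b) If $n\ll q^{3/4}$, then this class contains two indistinguishable networks, one with $\Gamma_1(x)=x_1$ and one with $\Gamma_1\equiv0$.*

**Theorem 2.** *(No linear edges)*

*(a) If $n\gg q^{1/2}$, then the short version is consistent along every sequence of models satisfying (A1)–(A6). It recovers the graph with probability tending to one.*

*(b) If $n\ll q^{1/2}$, then no estimator is consistent over this class, even when the target of every variant is known.*

**Theorem 3.** *(Moment hierarchy) Fix $j\ge1$ and assume (A1) and (A2).*

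*(a) If $n\gg q^{j/(j+1)}$, then $M_j(\varphi)$ can be estimated consistently for every smooth response and bounded $\varphi$.*

*(b) If $n\ll q^{j/(j+1)}$, then there are two indistinguishable smooth responses and a bounded $\varphi$ for which the values of $M_j(\varphi)$ stay bounded apart.*

## 5 Supplementary Materials

### 5.1 Proofs of the Upper Bounds

The variants in each residue class modulo $\Lambda+1$ are mutually independent. Hoeffding's inequality within each class gives, for every fixed $l$ and every $y\in\mathbb R^q$,

$$\big(\mathbb E|y^\top S|^l\big)^{1/l}\le C\|y\|.\tag{3}$$

**Proof of Lemma 1.** Fix $v$. Let $g'$ and $g''$ denote $g$ after removing the variants within distance $\Lambda$ and $2\Lambda$ of $v$, respectively. Put $\delta_v=\sum_{|u-v|\le2\Lambda}|\theta_u|$.

The variable $S_v$ is centered and independent of $(g',E)$. Hence

$$\mathbb E[S_vh(g,E)]=\mathbb E\big[S_v\{h(g,E)-h(g',E)\}\big]=\mathbb E\big[S_v(g-g')^\top\nabla_gh(g'',E)\big]+O(\delta_v^2).$$

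The vector $S_v(g-g')$ is independent of $(g'',E)$ and has mean $\Theta\Omega e_v$. Replacing $\mathbb E\nabla_gh(g'',E)$ by $\mathbb E\nabla_gh(g,E)$ costs another $O(\delta_v^2)$. The first claim follows because $\sum_v\delta_v^4\le C\sum_v\theta_v^4\le C/k$.

Now take $h=e^{\mathrm it^\top g}$ and multiply by $\Theta$, which has bounded norm. This gives

$$\mathbb E[ge^{\mathrm it^\top g}]=\mathrm i\operatorname{Cov}(g)\,t\;\mathbb Ee^{\mathrm it^\top g}+o(1).$$

By (3), $g$ is tight and uniformly integrable. The characteristic function $c$ of any subsequential limit thus solves $\nabla c(t)=-\Sigma t\,c(t)$, so the limit is $N(0,\Sigma)$. $\square$

**Proof of Lemma 2.** The claim for $M_0$ is the law of large numbers. In all other cases $n\gg q^{1/2}$.

Hoeffding's inequality over the $O(q)$ retained entries gives $\|\widehat\Omega-\Omega\|\le C\sqrt{\log q/n}$ with probability tending to one. Condition on such a group 0, and put

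$$\zeta=\sqrt{\log q/n}+k^{-1/2}.$$

The matrices $\widehat b^{(h)}$ are then independent, with common mean $\beta=\mathbb E[XS^\top]\widehat\Omega^{-1}$. Lemma 1 gives $\|\beta-b\|_F\le C\zeta$. Thus $\|\beta\|_F\le C$, and the entries of $\beta$ are $O(\zeta)$. By (3) and Cauchy–Schwarz, each row of $\widehat b^{(h)}$ has covariance at most $(C/n)I$.

Choose one row $y_h$ from each $\widehat b^{(h)}$, and let $L$ be a multilinear form. For a set $H$ of arguments, let $L_H$ be the tensor obtained by fixing the other arguments at their means. Expanding each $y_h$ around its mean yields uncorrelated terms, so

$$\operatorname{Var}L(y_1,\dots,y_j)\le\sum_{H\ne\emptyset}(C/n)^{|H|}\,\|L_H\|_F^2.\tag{4}$$

*The matrix $Q$.* Take $L=y_1^\top y_2$. The variance is $O(q/n^2+1/n)$ and the bias is $O(\zeta)$.

*The tensor $T$.* Take $L=k\sum_vy_{1v}y_{2v}y_{3v}y_{4v}$. By (4), its variance is at most

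$$Ck^2\Big(\frac q{n^4}+\frac1{n^3}+\frac{\zeta^2}{n^2}+\frac{\zeta^4}n\Big)\le C\Big(\frac{q^3}{n^4}+\frac{q^2\log^2q}{n^3}+\frac q{n^2}+\frac1n\Big)\to0.$$

Since $\sum_v\|b_v\|^6\le C/k^2$, its bias is at most

$$Ck\sum_v\big(\|b_v\|^3\|\beta_v-b_v\|+\|\beta_v-b_v\|^4\big)\le C(\zeta+k\zeta^4)\to0.$$

The target $k\sum_vb_v^{\otimes4}=\sum_iw_ia_i^{\otimes4}$ has norm bounded away from zero by (A5). Normalization therefore preserves convergence.

*The moments $M_j$.* Take $L(y_1,\dots,y_j)=\mathbb E[\varphi(X)\prod_hy_h^\top S]$, where the expectation is over a new individual. Hölder's inequality and (3) give $|L|\le C\prod_h\|y_h\|$, so the bias is $O(\zeta)$.

Fixing all but one index of $L_H$ leaves a vector of norm at most $C$. Hence $\|L_H\|_F^2\le Cq^{|H|-1}$, and (4) is at most $C(1+q/n)^{j-1}/n$.

Given the rows $y_h$, the average over the last group has mean $L(y_1,\dots,y_j)$. Its variance is at most $(C/n)\prod_h\|y_h\|^2$, again by (3). This bound has expectation at most $C(1+q/n)^j/n$. Both variances vanish when $n^{j+1}\gg q^j$. $\square$

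**Proof of Lemma 3.** The vector $AU=G+AE$ has density $\rho(z)=\mathbb E\,\phi(z-AE)$, where $\phi$ is the $N(0,\Sigma_G)$ density. This function is positive and real analytic, and it vanishes at infinity. Differentiating under the expectation gives

$$\mathbb E(G\mid AU=z)=-\Sigma_G\nabla\log\rho(z),$$
$$\operatorname{Cov}(G\mid AU=z)=\Sigma_G+\Sigma_G\nabla^2\log\rho(z)\,\Sigma_G.$$

Conditioning on $X=x$ is the same as conditioning on $AU=z(x)$. The chain rule now gives (1), because

$$I-V(x)\Sigma_G^{-1}=-\Sigma_G\nabla^2\log\rho(z(x)).$$

We next show that this matrix is invertible on a dense set. Choose a ball around zero on whose boundary $\log\rho\le\log\rho(0)-1$. For every small $y$, the function $\log\rho(z)-y^\top z$ has a maximum inside the ball. The range of $\nabla\log\rho$ therefore has positive measure. By Sard's theorem, $\det\nabla^2\log\rho$ is not identically zero. It is analytic, so it is nonzero on a dense open set.

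By uniqueness of Fourier transforms, $M_0,M_1,M_2$ determine the law of $X$ and determine $m$ and $V$ almost surely. These functions are continuous and $X$ has full support, so they are determined everywhere. Also $\Sigma_G=M_2(1)$. Equation (1) thus determines $Dz$ on a dense set, and hence everywhere by continuity. $\square$

**Proof of Lemma 4.** Mark the second model with primes, and put $P=A^{-1}A'$. Apply $A^{-1}$ to every index of the identity $T=T'$. For $i\ne j$, the $(i,i,j,j)$ entry gives

$$\sum_lw_l'P_{il}^2P_{jl}^2=0.$$

Each column of the invertible matrix $P$ therefore has exactly one nonzero entry. Lemma 3 gives $r=Pr'+\text{const}$. Hence $r_i=c_ir'_{\pi(i)}+\text{const}$ for some permutation $\pi$ and nonzero numbers $c_i$.

Consider $\prod_i|\partial_{\sigma(i)}r_i(0)|$ as a function of the permutation $\sigma$. Decomposing $\sigma$ into cycles, (A4) for the first model shows that the identity is its unique maximizer. Condition (A4) for the second model shows that $\pi$ is its unique maximizer. So $\pi$ is the identity.

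The two models have the same law of $X$, and their root inputs differ only by scaling and translation. They therefore have the same $B$ and $\Gamma$. $\square$

**Proof of Lemma 5.** Put $W(x)=DF(r(x))A^{-1}$. Gaussian integration by parts gives

$$\mathbb E[GX^\top]=\Sigma_G,\qquad M_1(\varphi)=\Sigma_G\,\mathbb E[W(X)^\top\nabla\varphi(X)].$$

The moments $M_0$ and $M_1$ determine the law of $X$ and the function $m$. They thus determine $\Sigma_G=\mathbb E[m(X)X^\top]$. Consequently the two models satisfy

$$\mathbb E\big[(W-W')(X)^\top\nabla\varphi(X)\big]=0\quad\text{for all }\varphi(x)=e^{\mathrm it^\top x}.\tag{5}$$

*Step 1: triangular fields.* Given an order of the nodes, call a vector field $\xi$ triangular if $\xi_j$ depends only on the first $j$ coordinates. Every column of $W$ is triangular for any causal order of the first model.

We claim that a bounded continuous triangular field vanishes if $\mathbb E[\xi(X)^\top\nabla\varphi(X)]=0$ for all $\varphi$ in (5). Suppose that $\xi_1,\dots,\xi_{j-1}$ vanish, and take $t$ supported on the first $j$ coordinates. Then

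$$t_j\,\mathbb E[\xi_j(X)e^{\mathrm it^\top X}]=0.$$

By continuity, the expectation vanishes for all such $t$. Fourier uniqueness and full support give $\xi_j\equiv0$, which proves the claim.

*Step 2: a common causal order.* Let $s$ be a sink of the second model. Additivity gives $DF'e_s=A'e_s=e_s$, so $W'e_s=e_s$. This constant field is triangular for every order. Step 1 and (5) give $We_s=e_s$, which means that $\partial_sr=A^{-1}e_s$ is constant. Every $B_{is}$ is therefore constant, and hence zero by (A6). Thus $s$ is also a sink of the first model.

Delete $s$ from both networks. The matrices $DF$ and $A$ are block triangular, so the matrix $W$ of the smaller network is the corresponding block of the original $W$. The same holds for $W'$. Equation (5) therefore holds for the smaller networks, and induction yields a causal order common to both models.

*Step 3: conclusion.* The columns of $W-W'$ are triangular for the common order, so $W=W'$. Inverting gives $A\,Dr=A'Dr'$. Both $A$ and $A'$ are unit triangular in this order. Uniqueness of the Cholesky factorization of $Q$ gives $A=A'$. Hence $r-r'$ is constant, and the conclusion follows. $\square$

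**Proof of Theorems 1(a), 2(a) and 3(a).** Theorem 3(a) is part of Lemma 2.

Equip $\mathcal K$ with local $C^1$ convergence of $F$, weak convergence of the law of $E$, and ordinary convergence of $(\Sigma,d,w)$. The bounds in (A4) make $r$ converge locally in $C^1$ whenever $F$ does. The moment bounds give uniform integrability. Hence $A$ and every coordinate of the signature are continuous, as are $B$ and $\Gamma$ on bounded sets. Conditions (A3)–(A6) are closed. The theorems of Arzelà–Ascoli and Prokhorov then show that $\mathcal K$ and its restriction by (A6) are compact.

It suffices to show that every sequence of true models has a subsequence along which the estimator is consistent. Choose a subsequence along which $F$, the law of $E$, $\operatorname{Cov}(g)$, $d$ and $w$ converge. By Lemma 1 and (3), the true $A$, signature, $B$ and $\Gamma$ converge to those of a limit model $\mathfrak m\in\mathcal K$.

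By Lemma 2, each coordinate of the estimated signature converges in probability to that of $\mathfrak m$. This needs $n\gg q^{3/4}$ for the full signature and $n\gg q^{1/2}$ for the short one. The triangle inequality shows that the signature of the selected model also converges in probability to that of $\mathfrak m$, in the metric $\sum_l2^{-l}\min(1,|s_l-s_l'|)$.

Fix $R$ and $\epsilon>0$. The candidate models whose $(B,\Gamma)$ differ from those of $\mathfrak m$ by at least $\epsilon$ on $\|x\|\le R$ form a compact set. By Lemma 4 or Lemma 5, none has the signature of $\mathfrak m$. Their signatures therefore stay a positive distance from it, and the algorithm selects one of them with probability tending to zero.

Under (A6), the true and selected $B_{ij}$ each either vanish or vary by at least $1/\Lambda$ on a fixed ball. Consistency thus implies exact recovery of the graph. $\square$

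### 5.2 Proofs of the Lower Bounds

**Proof of Proposition 1.** The known map $r$ converts $X$ into $U$. Given the genotypes, the matrix of root inputs is Gaussian with identity covariance under both hypotheses. The squared distance between the two means is at most $2\Lambda^4n/k$. The total variation distance is therefore at most $C\sqrt{n/k}$. $\square$

**Proof of Theorem 1(b).** We use priors with matching moments, a device also used for regression in [11]. Let the variants be independent uniform signs, and let $E\sim N(0,I)$. Compare the networks

$$X_1=U_1,\quad X_2=X_1+U_2\qquad\text{and}\qquad X_2=\sqrt2\,U_2,\quad X_1=\tfrac12X_2+\tfrac1{\sqrt2}U_1.$$

In both, $Y=X_2+U_p$, and $X_i=U_i$ for the remaining nodes. The first network has $\Gamma_1(x)=x_1$ and the second has $\Gamma_1\equiv0$.

Reserve $\lfloor q/(2p)\rfloor$ variants with effect $q^{-1/2}$ for each node $i\ge3$. These nodes carry no information about the hypothesis. Independently, let each other variant have no effect with probability $1/2$. Otherwise it targets gene 1 or gene 2 with effect $\pm q^{-1/2}$, with all four choices equally likely. Condition (A2) holds with probability tending to one.

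The pair $(X_1,X_2-X_1)$ equals $(U_1,U_2)$ in the first network and its rotation by $45^\circ$ in the second. Condition on the genotype columns $s_v\in\{\pm1\}^n$. The data reduce to the $n\times2$ matrix

$$Z=\sum_vs_v\gamma_v^\top+N,$$

where $N$ is standard Gaussian. The vectors $\gamma_v$ are independent with law $\nu_0$ or its rotation $\nu_1$. These two laws share all moments through order three, and both put mass $1/2$ at zero.

Now draw the $\gamma_v$ from $(1-\alpha)\nu_0+\alpha\nu_1$, and let $\tau$ be a test with values in $[0,1]$. Write $Z_{-v}=Z-s_v\gamma_v^\top$ and

$$\omega_v=\int\exp\big(s_v^\top N\gamma-n\|\gamma\|^2/2\big)\,(\nu_1-\nu_0)(d\gamma).$$

The product rule and a Gaussian change of measure give

$$\frac d{d\alpha}\mathbb E\tau(Z)=\sum_v\mathbb E[\tau(Z_{-v})\,\omega_v]=\mathbb E\Big[\tau(Z)\sum_v2\cdot\mathbf 1\{\gamma_v=0\}\,\omega_v\Big].$$

Furthermore,

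$$\mathbb E[\omega_u\omega_v]=\iint\exp\big(\langle s_u,s_v\rangle\langle\gamma,\gamma'\rangle\big)\,(\nu_1-\nu_0)(d\gamma)\,(\nu_1-\nu_0)(d\gamma').$$

The Taylor terms through order three vanish, and the exponent is at most $n/q\le1$ in absolute value. Hence $|\mathbb E\,\omega_u\omega_v|\le C\langle s_u,s_v\rangle^4/q^4$.

The indicators are independent of $N$. Apply Cauchy–Schwarz and average over the genotypes, using $\mathbb E\langle s_u,s_v\rangle^4\le3n^2$ for $u\ne v$. This yields

$$\Big|\frac d{d\alpha}\mathbb E\tau\Big|^2\le C\,\frac{qn^4+3q^2n^2}{q^4}\to0.$$

Integrating over $\alpha\in[0,1]$ completes the proof. $\square$

**Proof of Lemma 6.** We may assume that $n\le q$ and that $q$ is large. Put $\delta=(n/q)^j+1/q$. For individual $a$, let $\mathcal F_a$ be generated by all genotypes and by the vectors $y_{a'}$ with $a'\ne a$.

*Step 1: a prediction bound.* Suppose that $|\psi(y)|\le Ce^{C\|y\|}$, and that $\mathbb E[g^{\otimes l}\psi(g+N)]=0$ for all $l<j$ when $g\sim N(0,I)$. We claim that

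$$\mathbb E\Big[\mathbb E\big(\psi(y_a)\mid\mathcal F_a\big)^2\Big]\le C\delta.\tag{6}$$

Let $\bar\psi(g)=\mathbb E_N\psi(g+N)$. This function and its first three derivatives are bounded by $Ce^{C\|g\|}$. Expand it in products of signs:

$$\bar\psi(g_a)=\sum_Jc_J\,\varepsilon_J\,S_{a,J},\qquad\sum_Jc_J^2\le C.$$

Here $J$ ranges over sets of variants, and a subscript $J$ on $\varepsilon$ or $S_a$ denotes the product over $J$. The conditional mean of $\varepsilon_J$ given $\mathcal F_a$ does not depend on $S_a$. By orthogonality, the left side of (6) equals

$$\sum_Jc_J^2\;\mathbb E\big[\mathbb E(\varepsilon_J\mid\mathcal F_a)^2\big].$$

First consider $|J|<j$. The corresponding part $\Pi$ of the expansion is symmetric within each block, so it is a polynomial in $g_a$ of degree below $j$. Its coefficients are $O(\|\Pi\|_{L^2})$, because the Gram matrix of the monomials converges to its nonsingular Gaussian counterpart.

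Replace the signs by standard Gaussians one at a time. A third-order Taylor expansion shows that the expectation of each such monomial times $\bar\psi$ changes by $O(q^{-1/2})$ in total. The Gaussian expectation is zero. Hence

$$\|\Pi\|_{L^2}^2=\mathbb E[\Pi\bar\psi]\le Cq^{-1/2}\|\Pi\|_{L^2},$$

so $\sum_{|J|<j}c_J^2\le C/q$.

Now let $|J|\ge j$, and choose $J_0\subseteq J$ of size $j$. Reveal all signs outside $J_0$, which can only increase the second moment of the conditional mean. The remaining observation is a standard Gaussian vector shifted by $\mu_\varepsilon$. This shift is linear in the signs in $J_0$, and $\|\mu_\varepsilon\|^2\le\lambda:=j^2n/\ell$.

Let $L_\varepsilon$ be the likelihood ratio against the unshifted Gaussian, whose expectation we denote by $\mathbb E_0$. Jensen's inequality gives $\operatorname{avg}_\varepsilon L_\varepsilon\ge e^{-\lambda/2}$. The second moment is therefore at most

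$$\mathbb E_0\frac{(\operatorname{avg}_\varepsilon\varepsilon_{J_0}L_\varepsilon)^2}{\operatorname{avg}_\varepsilon L_\varepsilon}\le e^{\lambda/2}\operatorname{avg}_{\varepsilon,\varepsilon'}\varepsilon_{J_0}\varepsilon'_{J_0}e^{\langle\mu_\varepsilon,\mu_{\varepsilon'}\rangle}\le e^{3\lambda/2}\lambda^j.$$

The last step holds because the Taylor terms of degree below $j$ are orthogonal to $\varepsilon_{J_0}$. This proves (6).

*Step 2: two applications.* Define

$$\Delta_a(x)=\mathbb E\big[(K_1-K_0)(x\mid y_a)\,\big|\,\mathcal F_a\big]\big/\kappa(x).$$

Then $\int\Delta_a\kappa=0$. By the two assumptions, (6) applies uniformly for almost every $x$, so $\mathbb E\int\Delta_a^2\kappa\le C\delta$.

Next choose a bounded function $\chi$, supported on the unit ball, such that $1-\chi$ is orthogonal under $N(0,2I)$ to all polynomials of degree below $j$. A polynomial times the indicator of the ball suffices, since the Gram matrix on the ball is invertible. For Gaussian $g$, the function $\mathbb E(g^{\otimes l}\mid y)$ is a polynomial of degree $l$. So (6) applies to $1-\chi$.

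Put $\pi_a=\mathbb P(\|y_a\|\le1\mid\mathcal F_a)$, and let $\mathcal G_a$ be the event that $\pi_a\ge1/(2\sup|\chi|)$. Outside $\mathcal G_a$, the conditional mean of $1-\chi(y_a)$ is at least $1/2$. Hence $\mathbb P(\mathcal G_a^c)\le C\delta$.

*Step 3: interpolation over individuals.* Draw each $X_a$ from $K_\alpha=(1-\alpha)K_0+\alpha K_1$, and let $\tau$ be a test with values in $[0,1]$. Given $\mathcal F_a$, the other responses $X_{-a}$ are independent of $y_a$. Therefore

$$\frac d{d\alpha}\mathbb E\tau=\sum_a\mathbb E\int\tau(S,X_{-a},x)\,\Delta_a(x)\kappa(x)\,dx.$$

By Cauchy–Schwarz, the events $\mathcal G_a^c$ contribute at most $Cn\delta$ in total. The rest equals $\mathbb E[\tau\sum_a\omega_a]$, where

$$\omega_a=\frac{\mathbf 1_{\mathcal G_a}\mathbf 1\{\|y_a\|\le1\}}{\pi_a}\cdot\frac{\Delta_a(X_a)\,\kappa(X_a)}{K_\alpha(X_a\mid y_a)}.$$

Given all genotypes and all vectors $y_a$, the $\omega_a$ are independent with mean zero. Assumption 1 gives $\mathbb E\omega_a^2\le C\,\mathbb E\int\Delta_a^2\kappa\le C\delta$. The derivative is thus at most $C(\sqrt{n\delta}+n\delta)$ in absolute value. Integrating over $\alpha$ proves the lemma, since total variation never exceeds one. $\square$

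**Proof of Theorem 2(b).** Use the random sign design. For $h\in\{0,1\}$, let $X_i=U_i$ for $i<p$, and let

$$Y=\sin X_1+hX_1+U_p.$$

Both networks satisfy (A6), and their direct effects $B_{p1}$ differ by one everywhere.

Put $P_h=I+he_pe_1^\top$. Take independent vectors $N\sim N(0,I)$, $N'\sim N(0,2I)$ and $\xi$ with density $\kappa(x)\propto e^{-\|x\|}$. Under hypothesis $h$, let

$$E=N+P_h^{-1}(P_{1-h}N'+\xi).$$

Subtracting $\sin X_1$ from $Y$ is an invertible transformation of the data. It turns $X$ into

$$P_h(g+N)+P_{1-h}N'+\xi.$$

When $g\sim N(0,I)$, this vector has the same law under both hypotheses. Since $\log\kappa$ is Lipschitz, the first assumption of Lemma 6 also holds. Lemma 6 with $j=1$ bounds the total variation distance by $C(n^2/q+n/q)^{1/2}\to0$. The design reveals every target, so the claim follows. $\square$

**Proof of Theorem 3(b).** Use the random sign design, and let $\kappa_1$ be the logistic density. Under hypothesis 0, let $X$ equal $y$ plus independent logistic noise in each coordinate. Under hypothesis 1, change only the conditional density of $X_1$, to

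$$\kappa_1(x_1-y_1)+\eta\,u(x_1)\,c(y_1).$$

Here $u\ne0$ and $c$ are smooth and compactly supported, with $\int u(x)\,dx=\int xu(x)\,dx=0$. We choose $c$ orthogonal under $N(0,2)$ to all polynomials of degree below $j$, but not to $y_1^j$. For small fixed $\eta>0$, this is a density and both assumptions of Lemma 6 hold. The hypotheses are therefore indistinguishable when $n\ll q^{j/(j+1)}$.

The quantile transformation writes $X_1$ as a smooth function of $y_1$ and a logistic variable. This function equals their sum outside a compact set, so both hypotheses define smooth responses. Both have $\mathbb E(X\mid y)=y$, and hence $A=I$.

Take $\varphi(x)=u(x_1)$. The $(1,\dots,1)$ entries of $M_j(\varphi)$ differ by $\eta\,\mathbb E[g_1^jc(y_1)]\int u^2$. As $q\to\infty$, this tends to

$$\eta\,2^{-j}\,\mathbb E[y_1^jc(y_1)]\int u^2\ne0,\qquad y_1\sim N(0,2).\qquad\square$$
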